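\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\F}{{\rm GF}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\En}{{\mathcal E}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\cf}{{\mathscr C}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bh}{{\bf h}}

\begin{document}

\title{On weight 4 codewords in a question of Babadi and Tarokh}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Wang and Xiong proved that the product of two random matrices formed from linear codes of dual distance at least 5 has the same limiting spectral distribution as a truly random product, and they remarked that a few dual codewords of weight 4 could be allowed. We study how far this can go. For codes of length $n$ and dual distance at least 3, with at most $A_4$ dual codewords of weight 4, and for fixed aspect ratios different from 1, we show that the expected spectral distribution is within Kolmogorov distance $O(\sqrt{1/n+A_4/n^3})$ of the limit. When the two matrices have the same number of rows, and this number is less than $n$, we construct binary codes which attain the bound up to a constant factor.
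\end{abstract}

\section{Introduction}

Linear codes are an inexpensive source of matrices whose spectra imitate those of matrices with independent entries. Babadi and Tarokh established this for a matrix of randomly chosen codewords \cite{ba1} and for a product of two such matrices \cite{ba2}, provided that the dual distances are large. They asked whether Gold codes, of dual distance 5, behave in the same way. This was confirmed by Xia and Xiong \cite{xx} for one matrix and by Xia, Wang and Xiong \cite{xwx} for the product, in both cases with an error $O(\log\log n/\log n)$ for codes of length $n$. For one matrix, Chan, Tarokh and Xiong \cite{ctx} later reduced the error to $n^{-1/4+o(1)}$.

It is remarked in \cite{xwx} that the dual codes could be allowed a small number $A_4$ of codewords of weight 4. The estimate behind this remark \cite[Theorem 2]{xx} has an error of order $(1+\sqrt{A_4})/n$ in each moment, so it requires $A_4=o(n^2)$. In this paper we extend the admissible range to $A_4=o(n^3)$ and find what such codewords can cost in the Kolmogorov distance.

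We need some notation. Let $\psi$ be the standard additive character of $\F(q)$, applied to vectors component-wise. Let $\C^a,\C^b$ be linear codes of length $n$ over $\F(q)$, and let $d^\bot$ be the smaller of their dual distances. Let $A$ and $B$ be matrices of sizes $N_a\times n$ and $N_b\times n$ whose rows are the images under $\psi$ of independent uniform codewords of $\C^a$ and $\C^b$ respectively. Put $y_a=n/N_a$ and $y_b=n/N_b$. Let $M_\cf$ be the empirical spectral distribution of the Gram matrix $AB^*BA^*/(N_aN_b)$. Let $\overline M$ be the distribution function of the free multiplicative convolution of the Marchenko-Pastur laws with ratios $y_a$ and $y_b$. The quantity estimated by the proof in \cite{xwx} is
\[
\Delta:=\sup_{x\ge0}\left|\E M_\cf(x)-M(x)\right|,\qquad M(x):=1-y_a+y_a\overline M(x).
\]

For a code $\C$ whose generator matrix has columns $\bh_1,\ldots,\bh_n$, let $\En(\C)$ be the number of quadruples of indices with $\bh_{s_1}+\bh_{s_2}=\bh_{s_3}+\bh_{s_4}$. Define
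\[
\delta:=n^{-3}\max\{\En(\C^a),\En(\C^b)\}.
\]
Let $A_4$ be the larger of the numbers of weight 4 words in the two dual codes. If $d^\bot\ge3$, the columns are distinct, so $1/n\le\delta\le1$. Separating the quadruples with a repeated index gives
\[
n^3\delta\le24A_4+6n^2,\qquad\text{and}\qquad n^3\delta=24A_4+3n^2-2n\ \text{ if }q=2.
\]

Our examples are built from any linear code $\C_0$ of length $n_0$ and dual distance at least 5, such as a Gold code of odd degree or the full space. For $k\ge1$ let
\[
\C_k:=\left\{(c_s+\xi\cdot v)_{1\le s\le n_0,\ v\in\F(q)^k}\ :\ c\in\C_0,\ \xi\in\F(q)^k\right\}.
\]
This is a linear code of length $n_0q^k$. Our main result is the following.

\begin{thm}\label{main}
(i) Suppose that $d^\bot\ge3$ and $y_a,y_b\in(0,1)\cup(1,\infty)$. There is a constant $C(y_a,y_b)$, depending only on $y_a,y_b$, such that
\[
\Delta\le C(y_a,y_b)\sqrt\delta .
\]
(ii) Suppose that $\C^a=\C^b=\C_k$ with $k\ge1$, and that $1<y_a=y_b\le n_0$. Then $d^\bot\ge3$, $1/n_0\le\delta\le3/n_0$, and
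\[
\Delta\ge\tfrac17\sqrt\delta .
\]
\end{thm}

Since $n_0$ and $k$ may be chosen independently, (i) is sharp for $y_a=y_b>1$ at every order of magnitude of $\delta$ between $1/n$ and 1. For instance, if $\C_0$ is a binary Gold code, then $\C_1$ consists of the words $(c\,|\,c)$ and $(c\,|\,c+{\bf 1})$. It has dual distance 4 and $A_4=\binom{n/2}{2}$, and $\Delta$ has exact order $n^{-1/2}$. The lower bound comes from the interaction of the two factors: $AB^*$ splits into blocks which are slightly non-square, and so it loses rank.

Part (i) gives $\Delta=O(n^{-1/2})$ whenever $A_4=O(n^2)$. In particular it improves the bound of \cite{xwx} for $d^\bot\ge5$, although we do not claim sharpness within that smaller class. Outside the case $y_a=y_b>1$ we do not determine the best exponent of $\delta$, but we have the following lower bounds.

\begin{thm}\label{other}
(i) For any $y_a,y_b,\epsilon>0$ there are $C,\kappa>0$ such that $\Delta\ge\kappa\,\delta^{1+\epsilon}$ for every pair of codes with $d^\bot\ge3$ and $\delta\ge C/n$.

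(ii) Fix $q$ and a nonempty open set $\mathcal U\subset(0,\infty)^2$. There is $\kappa>0$ such that for all large $n_0$ one can find $(y_a,y_b)\in\mathcal U$ and a code $\C^a=\C^b$ with $d^\bot\ge3$, $1/n_0\le\delta\le3/n_0$ and $\Delta\ge\kappa\,\delta^{3/4}$.
\end{thm}

Thus for binary codes with $d^\bot\ge3$ and fixed $y_a,y_b\ne1$, we have $\Delta\to0$ as $n\to\infty$ if and only if $A_4=o(n^3)$. The same condition appears in the work of Chan \cite{chan} on the outlying eigenvalue of a single 0-1 matrix. The use of the fourth moment as an obstruction, on which Theorem \ref{other}(i) rests, is familiar for subframes of tight frames \cite[Section 10]{hgmz}.

The general theorems for matrices with independent rows in \cite{bz,fmpw,mm} assume that quadratic forms in a row are concentrated. This fails for the binary code $\C_1$, whose rows lie in one of two orthogonal subspaces, each with probability $1/2$. We instead add the codewords one at a time and move a spectral parameter so that the resolvent is a martingale. This is the idea of random characteristics of von Soosten and Warzel \cite{sw}. In our version each codeword has its own spectral parameter and its own stopping time, in a way reminiscent of Sabot and Zeng \cite{sz}. As in the theory of band matrices \cite{ekyy}, the central object is the kernel of squared moduli of resolvent entries. The main step is to control this kernel in terms of $\delta$ alone.

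In Section \ref{sec2} we prove Theorem \ref{inside}, an estimate inside the limiting spectrum. In Section \ref{sec3} we deduce Theorem \ref{main}(i) from it and prove the lower bounds. The symbols $\ll$, $\asymp$ and $O(\cdot)$ involve constants depending only on $y_a,y_b$, unless stated otherwise.

\section{Estimate inside the spectrum}\label{sec2}

For $j=a,b$ put $c_j=1/y_j$. Let $W_a=A^*A/n$ and $W_b=B^*B/n$. Let $F$ be the expected spectral distribution of $W_aW_b$, and let $F_0(E)=\overline M(y_ay_bE)$. The nonzero eigenvalues of the Gram matrix are $y_ay_b$ times those of $W_aW_b$, so
\begin{equation}\label{delta}
\Delta=y_a\sup_{E\ge0}|F(E)-F_0(E)|.
\end{equation}
The law $F_0$ is the free multiplicative convolution of two laws whose free cumulants all equal $c_a$ and $c_b$ respectively. Its $S$-transform is $1/((z+c_a)(z+c_b))$, see \cite{ns}. Equivalently, $u(z)=\int\frac{\lambda}{\lambda-z}\ud F_0(\lambda)$ satisfies
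\[
z=\Theta(u):=\frac{(u-1)(u-c_a)(u-c_b)}{u}.
\]
Let $p_1\le p_2\le p_3$ be the numbers $1,c_a,c_b$ in order. As $z$ increases from $-\infty$ to 0, $u(z)$ increases from 0 to the first positive zero of $\Theta$. Hence $F_0(0)=1-p_1$.

For the rest of this section assume $d^\bot\ge3$ and $c_a,c_b\ne1$, so that $p_1<p_3$. The numerator of $\Theta'$ is cubic and has three distinct zeros: one $u_+<0$, one $u_-\in[p_1,p_2]$, and one in $[p_2,p_3]$. Put $E_\pm=\Theta(u_\pm)$. There are two cases.
\begin{itemize}
\item In the \emph{soft case} $p_1<p_2$, we have $p_1<u_-<p_2$ and $E_->0$.
\item In the \emph{hard case} $c_a=c_b<1$, we have $u_-=c_a$ and $E_-=0$.
\end{itemize}
For $E>0$ the equation $\Theta(u)=E$ has one root $u_3>p_3$, and the other two are non-real exactly when $E_-<E<E_+$. For such $E$ let $u=u(E)$ be the root in the upper half plane. By Stieltjes inversion, $F_0$ has density $\im u/(\pi E)$ on $(E_-,E_+)$ and no other mass in $(0,\infty)$. Put
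\[
\sigma=\sqrt E,\qquad \rho=\sigma^{-1}\im u .
\]
The root $u$ extends continuously to $[E_-,E_+]$. Since $u_\pm$ are nondegenerate critical points, $(u-u_\pm)^2\sim2(E-E_\pm)/\Theta''(u_\pm)<0$ near the endpoints. In both cases it follows that
\begin{equation}\label{limit}
|u|\asymp|u-u_3|\asymp1,\qquad|c_j-u|\asymp\sigma,\qquad \im u\asymp\sqrt{(E_+-E)(E-E_-)},\qquad\rho\ll1 .
\end{equation}

\begin{thm}\label{inside}
Suppose that $d^\bot\ge3$ and $y_a,y_b\ne1$. There is $K=K(y_a,y_b)$ such that $|F(E)-F_0(E)|\ll\sqrt\delta$ for every $E\in(E_-,E_+)$ which is not an atom of $F$ and satisfies $\rho^3\ge K\sqrt\delta$.
\end{thm}

We fix such an $E$, with $K$ sufficiently large, and put $\eta=\sqrt\delta/\rho$. Note that $\eta/\rho\le\rho/K$. All logarithms are principal.

\subsection{Setting up the process}

We shall count the nonpositive eigenvalues of
\[
\widehat H=\begin{pmatrix}W_a&\sigma I\\ \sigma I&W_b\end{pmatrix},
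\]
starting from a deterministic matrix and gradually replacing its diagonal blocks by codewords. The first lemma provides the starting point. For $\zeta_a,\zeta_b$ in the lower half plane, let $Z=\left(\begin{smallmatrix}\zeta_a&\sigma\\ \sigma&\zeta_b\end{smallmatrix}\right)$, let $m_a,m_b$ be the diagonal entries of $Z^{-1}$, and define
\[
\beta_j=\frac1{1+m_j},\qquad \vartheta_j=\frac{\beta_j}{|\beta_j|},\qquad \rho_j=-\im\vartheta_j,\qquad \omega_j=\frac{\zeta_j-c_j\beta_j}{c_j|\beta_j|},
\]
\[
\Phi=\tr\log Z-\sum_{j=a,b}\left(c_j\log\beta_j+\zeta_jm_j\right).
\]

\begin{lemma}\label{start}
We can choose $\zeta_a,\zeta_b$ so that
\[
\|Z^{-1}\|\ll1/\sigma,\qquad|\beta_j|\asymp\sigma,\qquad\rho_j\asymp\rho,\qquad|\omega_j|\asymp-\im\omega_j\asymp\eta,
\]
and $\im\Phi=-\pi F_0(E)+O(\sqrt\delta)$.
\end{lemma}

\noindent{\bf Proof.} We take $\zeta_j=c_j'-u'$, where $c_j'$ is a complex number close to $c_j$ and
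\begin{equation}\label{cubic}
Eu'=(u'-1)(u'-c_a')(u'-c_b').
\end{equation}
Then $\det Z=\zeta_a\zeta_b/u'=E/(u'-1)$, $m_j=u'/\zeta_j$ and $\zeta_j=c_j'\beta_j$. Using $\mathrm d\tr\log Z=\sum_jm_j\ud\zeta_j-\mathrm dE/\det Z$, we find that along any smooth family of such choices
\begin{equation}\label{dphi}
\mathrm d\Phi=\frac{1-u'}{E}\ud E+\sum_j(c_j'-c_j)\ud\log\beta_j .
\end{equation}

First let $c_j'=c_j$ and $u'=u(E)$. By (\ref{dphi}), $\im\Phi$ has derivative $-\pi F_0'(E)$. As $E\uparrow E_+$, the $\beta_j$ tend to positive numbers and $Z$ tends to a real symmetric matrix of negative determinant. The eigenvalues of $Z$ lie in the lower half plane, so $\im\Phi\to-\pi$. Hence $\im\Phi=-\pi F_0(E)$ for this choice. The first three estimates hold by (\ref{limit}), but $\omega_j=0$.

Now keep $E$ fixed and let $c_j'=c_j-\ii\tau|c_j-u|/(c_j-u)$ for $0\le\tau\le\eta$. With $u'=c_a'-\sigma w$, equation (\ref{cubic}) becomes
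\[
Q_\tau(w):=w\left(w+\frac{c_b'-c_a'}{\sigma}\right)(u'-1)-u'=0 .
\]
We have $\sigma\asymp1$ in the soft case and $c_a'=c_b'$ in the hard case. So $Q_\tau-Q_0=O(\tau)$ for bounded $w$. Moreover
\[
Q_0(w)=(w-w_0)(w-\bar w_0)(c_a-\sigma w-u_3),\qquad w_0=(c_a-u)/\sigma,
\]
where $|w_0|\asymp1$ and $\im w_0=-\rho$. On a disc about $w_0$ whose radius is a small multiple of $\rho$, (\ref{limit}) gives $|Q_0(w)|\gg\rho|w-w_0|$. As $\tau\le\rho^2/K$, Rouch\'e's theorem shows that $Q_\tau$ has exactly one root in this disc. It depends smoothly on $\tau$ and equals $w_0+O(\tau/\rho)$.

Therefore $u'$, $\zeta_j$ and $\beta_j$ differ from their values at $\tau=0$ by factors $1+O(\eta/\rho)=1+O(\rho/K)$. For large $K$ this preserves $\im\zeta_j<0$ and the first three estimates. We choose $\tau=\eta$, for which
\[
\omega_j=(c_j'-c_j)\vartheta_j/c_j=-\ii\eta\,c_j^{-1}\left(1+O(\rho/K)\right).
\]
Finally, (\ref{dphi}) and integration by parts show that $\Phi$ has changed by at most
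\[
\sum_j\left|\int_0^\eta\tau\ud\log\beta_j\right|\ll\frac{\eta^2}{\rho}=\frac{\delta}{\rho^3}\ll\sqrt\delta.\qquad\square
\]

We keep this choice from now on. Let $X$ be the disjoint union of $\C^a$ and $\C^b$, and give each $x\in\C^j$ the mass $N_j/|\C^j|$. Integrals in the variables $x,v,w$ refer to this measure, so they are finite sums. For $x\in\C^j$ we write $\beta_x,\vartheta_x,\rho_x,\omega_x$ for $\beta_j,\vartheta_j,\rho_j,\omega_j$. We let $\bx\in\CC^n\oplus\CC^n$ be the column vector $\sqrt{|\beta_j|/n}\,\psi(x)^*$, placed in the $j$-th summand. Since $d^\bot\ge3$, orthogonality of characters shows that $\int_{\C^j}\bx\bx^*\ud x$ is $c_j|\beta_j|$ times the identity of that summand.

Let points of $X$ arrive according to a Poisson process of intensity $\mathrm dx\ud t$. A point $x$ arriving at time $t\in[0,1]$ is accepted with a probability $\alpha_x(t-)$ which is specified below. Define
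\[
H(t)=\begin{pmatrix}0&\sigma I\\ \sigma I&0\end{pmatrix}+\sum_{x\text{ accepted by time }t}\frac{\bx\bx^*}{|\beta_x|},\qquad D(t)=\int z_x(t)\,\bx\bx^*\ud x,
\]
\[
G=(H+D)^{-1},\qquad g_{vw}={\bf v}^*G\,{\bf w},\qquad T_{vw}=|g_{vw}|^2,\qquad \theta_x=\frac1{|\beta_x|+g_{xx}},
\]
where the parameters $z_x$ evolve by
\[
z_x(0)=\vartheta_x+\omega_x,\qquad \dot z_x=-\alpha_x\theta_x .
\]
Initially $H+D=Z\otimes I$. Hence $g_{xx}(0)=|\beta_j|m_j$ for $x\in\C^j$, and $\theta_x(0)=\vartheta_x$, $\im g_{xx}(0)=\rho_x$. We may write
\begin{equation}\label{z}
z_x=\omega_x+s_x\vartheta_x-e_x,\qquad s_x(t)=1-\int_0^t\alpha_x,\qquad e_x(t)=\int_0^t\alpha_x(\theta_x-\vartheta_x).
\end{equation}

It remains to specify $\alpha_x$. Put
\[
r_0=\min_j\frac{-\im\omega_j}{\rho_j}\asymp\frac{\sqrt\delta}{\rho^2},\qquad r(t)=1-t+r_0,\qquad \varepsilon(t)=\frac1{10}\left(\frac{r_0}{r(t)}\right)^{1/4}.
\]
For large $K$ we have $r_0\le1$. Let $t_x$ be the first time, or $\infty$ if there is none, at which
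\begin{equation}\label{stop}
|g_{xx}(t)-g_{xx}(0)|\ge\varepsilon\rho_x\qquad\text{or}\qquad|e_x(t)|\ge\varepsilon r\rho_x .
\end{equation}
Let $\LL=\{x:t<t_x\}$ be the set of \emph{live} points at time $t$. For $x\in\LL$ put
\[
\phi_x=\int_\LL\left(T_{xv}^2+T_{vx}^2\right)\ud v,\qquad \alpha_x=\min\left\{1,\left(2-\frac{r\phi_x}{\varepsilon^2\rho^2}\right)_+\right\},
\]
and for $x\notin\LL$ put $\phi_x=\alpha_x=0$. We also write $d_x(t)=g_{xx}(\min\{t,t_x\})-g_{xx}(0)$. For live $x$ we have $\theta_x^{-1}=\vartheta_x^{-1}+d_x$, so
\begin{equation}\label{theta}
|\theta_x|\le(1-\varepsilon)^{-1},\qquad|\theta_x-\vartheta_x|\le2|d_x| .
\end{equation}
The function $e_x$ is continuous, $r\le r_0+s_x$, and both $e_x$ and $s_x$ are constant after $t_x$. Hence for all $x$ and $t$,
\begin{equation}\label{gamma}
|e_x|\le\varepsilon(r_0+s_x)\rho_x,\qquad \gamma_x:=-\im z_x\ge(1-\varepsilon)(r_0+s_x)\rho_x .
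\end{equation}
Thus $\Gamma:=-\im D=\int\gamma_x\bx\bx^*\ud x$ is bounded below by a fixed positive definite matrix, and $G$ exists and is bounded. Between the finitely many arrival times and stopping times, the $z_x$ solve a locally Lipschitz system with bounded speed. So the process is well defined.

When $x$ is accepted, $G$ jumps by $-\theta_xG\bx\bx^*G$, by the Sherman-Morrison formula. Between jumps $\dot G=\int\alpha_x\theta_xG\bx\bx^*G\ud x$. These two effects cancel in the mean, so \emph{$G$ is a bounded martingale}.

\subsection{Study of the jumps of $T$}

The identity $\im G=G\Gamma G^*=G^*\Gamma G$ gives, for every $x\in X$,
\begin{equation}\label{ward}
\int_X\gamma_vT_{xv}\ud v=\int_X\gamma_vT_{vx}\ud v=\im g_{xx}.
\end{equation}
We regard $g$ and $T$ as integral operators on $L^2(\LL)$. In this subsection and in the proof of Lemma \ref{key}, all integrals over points are taken over $\LL$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms, so that $\int\phi_x\ud x=2\|T\|_2^2$. For live $x$ we have
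\begin{equation}\label{apriori}
\int(T_{xv}+T_{vx})\ud v\ll\frac1r,\qquad\|T\|\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac1r,\qquad\|g\|\ll\frac1{r\rho}.
\end{equation}
Indeed, $\gamma_x\ge(1-\varepsilon)r\rho_x$ and $\im g_{xx}\le(1+\varepsilon)\rho_x$ on $\LL$. So (\ref{ward}) gives the first bound, and Schur's test with the weights $\rho_x$ gives the second. The third follows from $\int_\LL\bx\bx^*\ud x\ll\Gamma/(r\rho)$ and $\|\Gamma^{1/2}G\Gamma^{1/2}\|\le1$.

When $x$ is accepted, the kernel $T$ jumps by
\[
J_x=-2\re(\theta_x\Lambda_x)+|\theta_x|^2R_x,\qquad \Lambda_x(v,w)=g_{vx}\,\overline{g_{vw}}\,g_{xw},\qquad R_x(v,w)=T_{vx}T_{xw},
\]
where the real part is taken entrywise.

\begin{lemma}\label{jumps}
At every time and for every $f\in L^2(\LL)$,
\begin{align}
\int\alpha_x\|J_x\|_2^2\ud x&\ll\|T\|_2\|T\|_4^2+\varepsilon r^{-1}\|T\|_2^2,\label{j1}\\
\int\alpha_x\|J_x\|_2^4\ud x&\ll\varepsilon r^{-3}\|T\|_2^2,\label{j2}\\
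\int\alpha_x\left(\|J_xf\|^2+\|J_x^*f\|^2\right)\ud x&\ll\varepsilon r^{-3}\|f\|^2.\label{j3}
\end{align}
\end{lemma}

\noindent{\bf Proof.} If $\alpha_x>0$, then $\phi_x\le2\varepsilon^2\rho^2/r\ll\varepsilon/r$. We have $\|R_x\|_2\le\phi_x$ and
\[
\int\|\Lambda_x\|_2^2\ud x=\tr(T^*T^2)\le\|T\|_2\|T\|_4^2,
\]
which proves (\ref{j1}). Also $\|\Lambda_x\|_2^2=\iint T_{vx}T_{vw}T_{xw}\ud v\ud w\le\|T\|\phi_x$. Hence $\|J_x\|_2^2\ll\phi_x/r$ when $\alpha_x>0$, and (\ref{j2}) follows.

For (\ref{j3}), put $f_x(w)=\overline{g_{xw}f(w)}$ and let $M_x$ be multiplication by the function $v\mapsto T_{vx}$. Then $(\Lambda_xf)(v)=g_{vx}\overline{(gf_x)(v)}$, so
\[
\|\Lambda_xf\|^2\le\|g^*M_xg\|\,\|f_x\|^2 .
\]
We bound this operator norm by the Hilbert-Schmidt norm. Each column of $gg^*$ is the image under $g$ of a conjugated row of $g$. So (\ref{apriori}) gives $\int|(gg^*)_{vw}|^2\ud w\ll r^{-3}\rho^{-2}$ for every $v$. Using $2T_{vx}T_{wx}\le T_{vx}^2+T_{wx}^2$, we obtain for $\alpha_x>0$
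\[
\|g^*M_xg\|_2^2=\iint T_{vx}T_{wx}\left|(gg^*)_{vw}\right|^2\ud v\ud w\ll\frac{\phi_x}{r^3\rho^2}\ll\frac{\varepsilon^2}{r^4}.
\]
Since $\int\|f_x\|^2\ud x\ll\|f\|^2/r$, it follows that $\int\alpha_x\|\Lambda_xf\|^2\ud x\ll\varepsilon r^{-3}\|f\|^2$. The same bound holds for the conjugate kernel $\overline{\Lambda}_x$. It also holds for $R_x$, because $\|R_xf\|^2\le\phi_x|(Tf)(x)|^2$. This proves (\ref{j3}) for $J_x$. Replacing $g_{vw}$ by $g_{wv}$ turns $J_x$ into $J_x^*$ and preserves all the bounds used. \quad$\square$

\subsection{Study of $\|T\|_2$}

\begin{lemma}\label{key}
For $0\le t\le1$ we have $\E\|T(t)\|_2^2\ll n\delta/r(t)^2$.
\end{lemma}

\noindent{\bf Proof.} Put $S_p=r^p\|T\|_p^p$. Using (\ref{j1}) alone would lose a power of $r$, so we follow $S_2$ and $S_4$ together.

By Lemma \ref{start}, $|g_{vw}(0)|\ll|\psi(v)\psi(w)^*|/n$. For independent uniform $v\in\C^j$ and $w\in\C^{j'}$, the mean of $|\psi(v)\psi(w)^*|^4$ is the number of quadruples counted by both $\En(\C^j)$ and $\En(\C^{j'})$. This is at most $n^3\delta$, so $S_2(0)\ll n\delta$. By (\ref{apriori}), $S_4\ll S_2$ at all times.

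Removing points from $\LL$ compresses $T$ and cannot increase $S_p$. It is therefore enough to bound the \emph{drift} of $S_p$ with $\LL$ held fixed, that is, its derivative between jumps plus its mean rate of change through jumps. We have
\[
\dot T+\int\alpha_xJ_x\ud x=\int\alpha_x|\theta_x|^2R_x\ud x=TUT,
\]
where $U$ is multiplication by $\alpha_x|\theta_x|^2$, so that $\|U\|\le(1-\varepsilon)^{-2}$. By (\ref{j1}), the drift of $\|T\|_2^2$ is
\[
2\tr(T^*TUT)+\int\alpha_x\|J_x\|_2^2\ud x\ll\|T\|_2\|T\|_4^2+\varepsilon r^{-1}\|T\|_2^2 .
\]
For real kernels, expanding $\|(T+J)^*(T+J)\|_2^2$ gives
\[
\|T+J\|_4^4\le\|T\|_4^4+4\tr(T^*TT^*J)+2\|JT^*\|_2^2+8\|J^*T\|_2^2+2\|J\|_2^4 .
\]
We apply (\ref{j2}) to the last term, and (\ref{j3}) column by column to the two terms before it. By H\"older's inequality and (\ref{apriori}), the drift of $\|T\|_4^4$ is at most
\[
4\|U\|\,\|T\|\,\|T\|_4^4+O(\varepsilon r^{-3}\|T\|_2^2)\le\frac{4+O(\varepsilon)}{r}\|T\|_4^4+O(\varepsilon r^{-3}\|T\|_2^2).
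\]
Since $\dot r=-1$, the leading term is cancelled exactly by the derivative of the factor $r^4$. With constants $C,C'$ we obtain
\begin{align*}
r\cdot\operatorname{drift}(S_4)&\le C\varepsilon S_2,\\
r\cdot\operatorname{drift}(S_2)&\le-2S_2+C\sqrt{S_2S_4}+C\varepsilon S_2\le-S_2+C'S_4+C\varepsilon S_2 .
\end{align*}
Let $Y(t)=n\delta+\int_0^t(\varepsilon/r)\,\E S_2$. The first inequality gives $\E S_4(t)\ll Y(t)$. The second says that $S_2/r$ has drift at most $r^{-2}(C'S_4+C\varepsilon S_2)$. Since $r$ decreases and $r(t)\int_0^tr^{-2}\le1$, integration gives $\E S_2(t)\ll Y(t)$. Finally $\int_0^1\varepsilon/r\le2/5$, so Gronwall's inequality yields $\E S_2(t)\ll n\delta$. \quad$\square$

For random variables $Y_x$ indexed by $X$, write $\langle Y_x\rangle=n^{-1}\E\int_XY_x\ud x$. Note that $\langle1\rangle=c_a+c_b$.

\begin{lemma}\label{small}
We have $\langle|d_x(t)|^2\rangle\ll\delta/r(t)$ for all $t$. At $t=1$,
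\[
\langle|d_x|^2\rangle\ll\rho^2\sqrt\delta,\qquad\langle|e_x|^2\rangle\ll\delta,\qquad\langle s_x\rangle\ll\sqrt\delta .
\]
\end{lemma}

\noindent{\bf Proof.} While $x$ is live, the variance of the martingale $d_x$ accumulates at the rate $\int\alpha_v|\theta_v|^2T_{xv}T_{vx}\ud v\ll\phi_x$. By Lemma \ref{key}, $\langle\phi_x\rangle\ll\delta/r^2$. Integration gives the first bound, and the second follows from $\delta/r_0\asymp\rho^2\sqrt\delta$. By (\ref{theta}) and Minkowski's inequality, $\langle|e_x(1)|^2\rangle^{1/2}\ll\int_0^1\sqrt{\delta/r}\ud t\ll\sqrt\delta$.

Next, at every time $t$,
\[
1-\alpha_x\le\frac{r\phi_x}{\varepsilon^2\rho^2}+\frac{|d_x(t)|^2}{\varepsilon(0)^2\rho_x^2}+\frac{|e_x(1)|^2}{\varepsilon^2r^2\rho_x^2}.
\]
For live $x$ the first term suffices. Otherwise one of the other terms is at least 1, by (\ref{stop}), because $\varepsilon$ increases and $\varepsilon r$ decreases. As $s_x(1)=\int_0^1(1-\alpha_x)\ud t$, we conclude that
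\[
\langle s_x(1)\rangle\ll\frac{\delta}{\rho^2\sqrt{r_0}}\int_0^1\left(r^{-1/2}+r^{-1}+r^{-3/2}\right)\ud t\ll\frac{\delta}{\rho^2r_0}\ll\sqrt\delta.\qquad\square
\]

\subsection{Proof of Theorem \ref{inside}}

Let $\nu(H)$ denote the number of nonpositive eigenvalues of a Hermitian matrix $H$. The following deterministic estimate recovers it from the process.

\begin{lemma}\label{count}
With an absolute implied constant,
\[
\left|\pi\nu(H)+\im\tr\log(H+D)-\im\tr(GD)\right|\ll\int_X\frac{|z_x|^2}{\gamma_x}\im g_{xx}\ud x .
\]
\end{lemma}

\noindent{\bf Proof.} We may assume that $H$ is invertible, by subtracting a small positive multiple of $I$ and letting it tend to zero. Let $\lambda_k$ be the eigenvalues of $GD$. For $0<s\le1$ the eigenvalues of $H+sD$ lie in the open lower half plane, and
\[
\det(H+sD)=\det(H+D)\prod_k\left(1-(1-s)\lambda_k\right).
\]
No factor vanishes for $0\le s\le1$. Following the arguments continuously from $s=1$ to $s=0$, we get
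\[
-\pi\nu(H)=\im\tr\log(H+D)+\sum_k\arg(1-\lambda_k),
\]
with principal arguments. Now $\arg(1-\lambda)=-\im\lambda+O(|\lambda|^2)$ for all $\lambda\ne1$. The nonzero $\lambda_k$ are the nonzero eigenvalues of the kernel $z_v^{1/2}g_{vw}z_w^{1/2}$ on $L^2(X)$. By Schur's inequality,
\[
\sum_k|\lambda_k|^2\le\iint|z_v||z_w|T_{vw}\ud v\ud w\le\frac12\iint\left(\frac{|z_v|^2}{\gamma_v}\gamma_w+\frac{|z_w|^2}{\gamma_w}\gamma_v\right)T_{vw}\ud v\ud w .
\]
The lemma now follows from (\ref{ward}). \quad$\square$

We apply Lemma \ref{count} at $t=1$ and take the expectation of each term. The value $z_x(1)$ is known at time $\min\{1,t_x\}$. By optional stopping, we may therefore replace $g_{xx}(1)$ by $g_{xx}(0)+d_x(1)$ whenever it is multiplied by a function of $z_x(1)$.

\emph{The error term.} By (\ref{z}) and (\ref{gamma}), $|z_x|\ll\eta+s_x$ and $\gamma_x\gg\eta+s_x\rho$. Hence $|z_x|^2/\gamma_x\ll\eta+s_x/\rho$. Using $\eta\rho=\sqrt\delta$, $s_x\le1$ and Lemma \ref{small}, we find
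\[
\left\langle\frac{|z_x|^2}{\gamma_x}\im g_{xx}\right\rangle\ll\left\langle(\sqrt\delta+s_x)\left(1+\frac{|d_x|^2}{\rho^2}\right)\right\rangle\ll\sqrt\delta .
\]

\emph{The term $\tr(GD)$.} We have $\E d_x=0$ and $g_{xx}(0)=O(1)$. By Lemma \ref{small} and the Cauchy-Schwarz inequality,
\[
\frac1n\E\tr(GD)=\left\langle(\omega_x+s_x\vartheta_x-e_x)(g_{xx}(0)+d_x)\right\rangle=\sum_j(\zeta_j-c_j\beta_j)m_j+O(\sqrt\delta).
\]

\emph{The logarithm.} When $x$ is accepted, $\tr\log(H+D)$ jumps by $\log(1+g_{xx}/|\beta_x|)$. The branch is the principal one, as we see by adding $\bx\bx^*/|\beta_x|$ gradually and using $\im g_{xx}>0$. So the drift of $\tr\log(H+D)$ is
\[
\int\alpha_x\left\{\log\left(1+\frac{g_{xx}}{|\beta_x|}\right)-\theta_xg_{xx}\right\}\ud x=-\int\alpha_x\Big\{\log(|\beta_x|\theta_x)+1-|\beta_x|\theta_x\Big\}\ud x .
\]
For live $x\in\C^j$, the last brace equals $\log\beta_j+\beta_jm_j+O(|d_x|)$ by (\ref{theta}), and $\log\beta_j+\beta_jm_j$ has bounded imaginary part. By Lemma \ref{small}, both $\langle s_x(1)\rangle$ and $\int_0^1\langle|d_x(t)|\rangle\ud t$ are $O(\sqrt\delta)$. Hence at $t=1$,
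\[
\frac1n\E\im\tr\log(H+D)=\im\Big\{\tr\log Z-\sum_jc_j(\log\beta_j+\beta_jm_j)\Big\}+O(\sqrt\delta).
\]

Combining these three estimates with Lemma \ref{start}, we obtain
\[
\frac1n\E\,\nu(H(1))=-\frac1\pi\im\Phi+O(\sqrt\delta)=F_0(E)+O(\sqrt\delta).
\]

It remains to return to $A$ and $B$. Continue the Poisson process beyond time 1, and take as their rows the first $N_a$ arrivals from $\C^a$ and the first $N_b$ arrivals from $\C^b$, accepted or not. The expected number of points rejected by time 1 is $n\langle s_x(1)\rangle$. The number of arrivals from $\C^j$ by time 1 differs from $N_j$ by at most $\sqrt{N_j}$ on average. Since $\delta\ge1/n$,
\[
\E\left|\nu(\widehat H)-\nu(H(1))\right|\le\E\operatorname{rank}(\widehat H-H(1))\ll n\sqrt\delta .
\]
If $W_a$ is positive definite, its Schur complement $W_b-EW_a^{-1}$ in $\widehat H$ is congruent to $W_a^{1/2}W_bW_a^{1/2}-E$. So $\nu(\widehat H)$ is the number of eigenvalues of $W_aW_b$ not exceeding $E$. This extends to singular $W_a$ by continuity, because $E$ is not an atom of $F$ and hence $\det\widehat H=\det(W_aW_b-E)\ne0$. Thus $\E\,\nu(\widehat H)=nF(E)$, and Theorem \ref{inside} follows. \quad$\square$

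\section{Theorems \ref{main} and \ref{other}}\label{sec3}

\subsection{A lemma on the codes $\C_k$}

A uniform codeword of $\C_k$ is given by independent uniform $c\in\C_0$ and $\xi\in\F(q)^k$. We call $\xi$ its label.

\begin{lemma}\label{code}
Let $\C^a=\C^b=\C_k$ with $k\ge0$. Then $d^\bot\ge3$ and $1/n_0\le\delta\le3/n_0$. After permuting rows and columns,
\[
\frac1nAB^*=\bigoplus_{\xi\in\F(q)^k}\frac1{n_0}A_\xi B_\xi^*,
\]
where $A_\xi$ and $B_\xi$ consist of the vectors $\psi(c)$ coming from the rows of $A$ and $B$ with label $\xi$.
\end{lemma}

\noindent{\bf Proof.} If $\bh_s$ are the columns for $\C_0$, then $(\bh_s,v)$ are the columns for $\C_k$, and any two of these are linearly independent. Moreover $\En(\C_k)=q^{3k}\En(\C_0)$. In a quadruple counted by $\En(\C_0)$ no index can occur exactly once, so $n_0^2\le\En(\C_0)\le3n_0^2$. This gives the bounds on $\delta$. Finally, the row given by $(c,\xi)$ is the tensor product of $\psi(c)$ and $(\psi(\xi\cdot v))_v$. The second factors have squared norm $q^k$ and are orthogonal for distinct $\xi$. \quad$\square$

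\subsection{Proof of Theorem \ref{main}}

(i) We may assume that $\delta$ is small. For a large constant $C$, put $E_2=E_+-C\delta^{1/3}$. Put $E_1=E_-+C\delta^{1/3}$ in the soft case and $E_1=0$ in the hard case. By (\ref{limit}), $\rho^3\ge K\sqrt\delta$ on $(E_1,E_2)$. Since $F$ is right continuous with finitely many atoms, Theorem \ref{inside} gives $|F-F_0|\ll\sqrt\delta$ on the whole of this interval.

Again by (\ref{limit}), $F_0$ has mass $O(\sqrt\delta)$ on $(0,E_1]\cup[E_2,\infty)$. Since $W_aW_b$ has rank at most $p_1n$, we have $F_0(0)\le F(E)\le1$ for all $E\ge0$. By monotonicity the bound extends to all $E\ge0$, and (\ref{delta}) gives the result.

(ii) Write $N=N_a=N_b$ and $y=n/N$. Here $p_1=1/y$, so $M(0)=1-y+yF_0(0)=0$. Let $l_\xi$ and $l_\xi'$ be the numbers of rows of $A$ and $B$ with label $\xi$. By Lemma \ref{code},
\[
\operatorname{rank}(AB^*)\le\sum_\xi\min\{l_\xi,l_\xi'\}=N-\frac12\sum_\xi|l_\xi-l_\xi'| .
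\]
The difference $L=l_\xi-l_\xi'$ is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is
\[
V=2Nq^{-k}(1-q^{-k})\ge Nq^{-k}=n_0/y\ge1,
\]
and $\E L^4\le3V^2+V\le4V^2$. By H\"older's inequality, $\E|L|\ge V^{3/2}(\E L^4)^{-1/2}\ge\sqrt V/2$. Therefore
\[
\Delta\ge\E M_\cf(0)\ge\frac{q^k}{2N}\cdot\frac12\sqrt{Nq^{-k}}=\frac14\sqrt{\frac y{n_0}}\ge\frac14\sqrt{\frac\delta3}\ge\frac{\sqrt\delta}7.\qquad\square
\]

\subsection{Proof of Theorem \ref{other}}

(i) We use the moment expansion of \cite[Section II]{xwx}. Expanding the trace and using orthogonality of characters gives
\[
\int E^l\ud F(E)=\sum_P\frac{(N_a)_{v_a}(N_b)_{v_b}}{n^{v_a+v_b}}\,w_P,\qquad w_P=\frac{W_P}{n^{2l+1-v_a-v_b}} .
\]
Here $(N)_v$ is the falling factorial, and $P$ runs over the partitions of $\mathbb Z/2l\mathbb Z$ into blocks of odd elements and blocks of even elements, numbering $v_a$ and $v_b$. The quantity $W_P$ is the number of $(s_1,\ldots,s_{2l})\in[1,n]^{2l}$ such that $\sum_{i\in I}(\bh_{s_i}-\bh_{s_{i-1}})=0$ for every block $I$. The columns are those of $\C^a$ for odd blocks and those of $\C^b$ for even blocks.

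Regard $s_i$ as an edge joining the blocks of $i$ and $i+1$. The resulting graph is connected. Since the columns are distinct, the variables outside a spanning tree determine the others, starting from the leaves. So $0\le w_P\le1$, and every moment of $F$ is $O_l(1)$.

If $P$ is noncrossing, removing blocks which are intervals one at a time shows that $w_P=1$. By the moment-cumulant formula for free variables \cite{ns}, the sum of $c_a^{v_a}c_b^{v_b}$ over these $P$ is the $l$-th moment of $F_0$. For $l=4$, the crossing partition with blocks $\{1,5\}$, $\{3,7\}$ and four singletons has $w_P=\En(\C^a)/n^3$, and its shift by 1 has $w_P=\En(\C^b)/n^3$. All other terms are nonnegative, and replacing falling factorials by powers costs $O(1/n)$. Hence, if $n\delta$ is large enough, then for any $L>0$ and $l>4$,
\[
\delta\ll\int E^4\ud(F-F_0)=\int_0^\infty4E^3(F_0-F)\ud E\le\frac{L^4\Delta}{y_a}+O_l(L^{4-l}).
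\]
Taking for $L$ a large multiple of $\delta^{-1/(l-4)}$ gives $\Delta\gg_l\delta^{1+4/(l-4)}$, and it remains to choose $l$ large.

(ii) Here the constants may depend on $q$ and $\mathcal U$. Choose $c_a^*,c_b^*$ with $(1/c_a^*,1/c_b^*)\in\mathcal U$ and with $1,c_a^*,c_b^*$ distinct. Near this point the nondegenerate critical point $u_+$ depends smoothly on $(c_a,c_b)$. So the density of $F_0$ is uniformly comparable to $\sqrt{E_+-E}$ just below $E_+$. Moreover $\partial E_+/\partial c_a=-(u_+-1)(u_+-c_b)/u_+>0$, and likewise for $c_b$.

Take $\C_0=\F(q)^{n_0}$, and consider $\C_1$ with $N_j=qk_j$, where $k_j=\lfloor c_j^*n_0\rfloor$. Let $E^*$ be the corresponding value of $E_+$, so that $F_0(E^*)=1$. Let $f(l_a,l_b)$ be the value of $1-F(E^*)$ for the code $\C_0$ with $l_a$ and $l_b$ rows. By Lemma \ref{code}, the code $\C_1$ has
\[
1-F(E^*)=\E f(l_a,l_b),
\]
where $l_a,l_b$ are independent binomial variables with parameters $(N_j,1/q)$.

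By the central limit theorem, with probability $\gg1$ we have $\sqrt{n_0}\le l_j-k_j\le2\sqrt{n_0}$ for both $j$. For such a pair, $(n_0/l_a,n_0/l_b)\in\mathcal U$ when $n_0$ is large. The limit law for these ratios has $E_+-E^*\asymp n_0^{-1/2}$, so it has mass at least $2\kappa_0n_0^{-3/4}$ above $E^*$, for some constant $\kappa_0>0$.

If $f(l_a,l_b)\le\kappa_0n_0^{-3/4}$ for one such pair, then $\C_0$ with these numbers of rows has $\Delta\gg n_0^{-3/4}$. Otherwise $\E f(l_a,l_b)\gg n_0^{-3/4}$, and $\C_1$ has $\Delta\gg n_0^{-3/4}$. Both codes have $1/n_0\le\delta\le3/n_0$ by Lemma \ref{code}, which proves the claim. \quad$\square$

\end{document}
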